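# Convergence of Linear Response Propagation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Loopy Belief Propagation, Linear Response, Message Scheduling, Stability

## Abstract

Linear response propagation estimates covariances between distant nodes of a graphical model by passing derivatives of the belief propagation (BP) messages. The main theorem of Welling and Teh states that at a stable fixed point of BP these "super-messages" converge to a unique stable fixed point under any schedule. We prove in a few lines that, for every schedule, this conclusion holds if and only if BP is stable under that schedule. The proof needs neither eigenvalues nor a comparison theorem. If stability is assumed only for parallel BP, as in the original argument, the claim about arbitrary schedules is false: we give a binary model whose sequentially computed covariance estimate is unbounded. We recover the freedom to change the schedule under a sign condition, or by damping.

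## 1 Introduction

Belief propagation approximates the marginals of single nodes and factors in a graph with cycles. Welling and Teh [10] extended it to arbitrary pairs of nodes by differentiating the messages with respect to the node potentials. The same updates have since been studied under the name "susceptibility propagation" [3, 7]. Their central guarantee is theorem 6 of [10]: once BP has reached a stable fixed point, the super-messages converge to a unique stable fixed point, however they are scheduled.

The published argument has two parts. The first treats parallel updates through the eigenvalues of the linearized BP map. The second passes to other schedules by the Stein–Rosenberg theorem. That theorem, however, requires an iteration matrix with nonnegative entries [8, 9], which BP need not supply.

This gap cannot be filled. **With "stable" meaning stable under parallel BP, the any-schedule claim is false, so we do not prove it in that form.** With "stable" referring to the schedule in use, we prove the whole statement, for all factor graphs and all schedules, together with its converse (theorem 1). The parallel case of [10] is included with no added hypothesis, and the converse shows that our hypothesis cannot be weakened.

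Sections 2 and 3 set up BP and the super-messages. Section 4 gives the proof, followed by two conditions under which the schedule may be changed. The counterexamples are in section 5, and section 6 compares the argument with earlier work.

## 2 Factor Graphs

Let finitely many variables $x_i$, each with $D_i<\infty$ states, have a distribution proportional to $\prod_\alpha\psi_\alpha(x_\alpha)\prod_i\psi_i(x_i)$, with positive potentials. Write $\mathcal N_i$ for the set of factors containing $i$.

### 2.1 Belief Propagation

Messages matter only up to scale, so we take their logarithms modulo constants, as in [5, 6]. Concretely, we center them with

$$\Pi_i f=f-\frac1{D_i}\sum_{x_i}f(x_i).$$

Let $\nu_{i\alpha}$ and $\mu_{\alpha i}$ be the centered log-messages from variables to factors and from factors to variables. With a perturbation $\theta_i$ added to $\log\psi_i$, the BP updates are

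$$\nu_{i\alpha}\leftarrow\Pi_i\Big(\log\psi_i+\theta_i+\sum_{\beta\in\mathcal N_i\setminus\alpha}\mu_{\beta i}\Big),\tag{1}$$

$$\mu_{\alpha i}\leftarrow\Pi_i\log\sum_{x_{\alpha\setminus i}}\psi_\alpha(x_\alpha)\exp\Big(\sum_{j\in\alpha\setminus i}\nu_{j\alpha}(x_j)\Big).\tag{2}$$

We abbreviate them as $h\leftarrow F(h,\theta)$ with $h=(\nu,\mu)$. Throughout, $h^*=F(h^*,0)$ is a fixed point, with beliefs $b_i\propto\psi_i\exp\sum_{\alpha\in\mathcal N_i}\mu^*_{\alpha i}$ and $b_\alpha\propto\psi_\alpha\exp\sum_{j\in\alpha}\nu^*_{j\alpha}$.

### 2.2 Schedules and Stability

A *schedule* is a sequence of diagonal matrices $S_1,S_2,\dots$, each assigning a weight in $[0,1]$ to every message. It runs BP as

$$h_t=(I-S_t)h_{t-1}+S_tF(h_{t-1},0).\tag{3}$$

Weight 1 updates a message, weight 0 leaves it alone, and other weights damp the update. No periodicity is assumed. A schedule is *fair* if every message receives weight 1 infinitely often. The *parallel* schedule alternates between updating all $\nu$ and all $\mu$.

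We call $h^*$ *stable under a schedule* if first order perturbations die out:

$$T_t\doteq\frac{\partial h_t}{\partial h_0}\Big|_{h_0=h^*}\longrightarrow0.\tag{4}$$

This is the notion that the proof in [10] uses for parallel updates. Section 5.2 shows that it cannot be relaxed to mere attraction.

## 3 Linear Response

Fix a node $k$ and a state $y_k$. Different choices give uncoupled systems, so one suffices. Differentiating (1,2) with respect to $\theta_k(y_k)$ at $(h^*,0)$ gives the super-message updates

$$N_{i\alpha}\leftarrow\Pi_i\Big(\delta_{ik}\delta_{x_iy_k}+\sum_{\beta\in\mathcal N_i\setminus\alpha}M_{\beta i}\Big),\tag{5}$$

$$M_{\alpha i}\leftarrow\Pi_i\sum_{x_{\alpha\setminus i}}b_\alpha(x_{\alpha\setminus i}\mid x_i)\sum_{j\in\alpha\setminus i}N_{j\alpha}(x_j).\tag{6}$$

These are equations (33)–(36) of [10], where the weight in (34) is the conditional belief written out. The statement of theorem 6 there omits the centering in (5). This only adds $\delta_{ik}/D_i$ to an updated $N_{i\alpha}$, and (6) removes that constant.

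With $R=\delta_{ik}\delta_{x_iy_k}+\sum_{\alpha\in\mathcal N_i}M_{\alpha i}$, the covariance estimate is

$$C_{ik}(x_i,y_k)=b_i(x_i)\Big(R(x_i)-\sum_{x_i'}b_i(x_i')R(x_i')\Big).\tag{7}$$

Put $z=(N,M)$. By construction, (5,6) read $z\leftarrow g+Jz$, where $g=\partial F/\partial\theta_k(y_k)$ and $J=\partial F/\partial h$ at $(h^*,0)$. A *fixed point* of the super-messages is a solution of $z=g+Jz$, and a schedule runs them as

$$z_t=(I-S_t)z_{t-1}+S_t(g+Jz_{t-1}).\tag{8}$$

## 4 Convergence of the Propagation Algorithm

### 4.1 The Main Theorem

**Theorem 1** *Fix any schedule. If $h^*$ is stable under it, then the super-messages have a unique fixed point, that fixed point is stable, and (8) converges to it from every initialization. Conversely, if (8) converges to the same point from every initialization, then $h^*$ is stable under the schedule.*

**Proof:** Every step of (3) fixes $h^*$, so the chain rule gives

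$$T_t=\big(I-S_t(I-J)\big)\cdots\big(I-S_1(I-J)\big).\tag{9}$$

The factors are also the linear parts of the steps (8). Hence any two runs of (8) satisfy

$$z_t-z_t'=T_t(z_0-z_0').\tag{10}$$

Suppose $T_t\to0$. If $(I-J)v=0$, then every factor in (9) fixes $v$, so $v=T_tv\to0$ and $v=0$. Thus the square matrix $I-J$ is invertible, and $z=g+Jz$ has exactly one solution $z^*$. Taking the constant run $z_t'=z^*$ in (10) gives $z_t-z^*=T_t(z_0-z^*)\to0$, which is both convergence and stability.

Conversely, if all runs have the same limit, then (10) gives $T_tv\to0$ for every $v$. $\square$

To recover the parallel case of [10], note that (5,6) have the block form

$$J=\begin{pmatrix}0&P\\Q&0\end{pmatrix},\qquad L\doteq QP.\tag{11}$$

Here $L$ is the matrix of equation (38) in [10], acting on centered messages. After $s\geq1$ parallel iterations, a perturbation $(\delta\nu,\delta\mu)$ has become $(PL^{s-1}\delta\mu,\,L^s\delta\mu)$. So (4) says $L^s\to0$, or equivalently that the spectral radius satisfies $\rho(L)<1$. This is exactly the hypothesis used there.

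The point $z^*=(I-J)^{-1}g$ does not depend on the schedule, and stability under a single schedule makes it exist and be unique. By the implicit function theorem it is the derivative of the BP fixed point with respect to $\theta_k(y_k)$. A run under another fair schedule can have no other limit: take the limit in (8) along the times at which a given message has weight 1. A change of schedule can therefore affect only whether the run converges.

### 4.2 Changing the Schedule

The two results below supplement theorem 1. The first shows that the any-schedule claim does hold under a sign condition of the Stein–Rosenberg kind.

**Theorem 2** *Suppose that $J$ has nonnegative entries for some choice of basis for each message. If $h^*$ is stable under one schedule, then the super-messages converge to $z^*$ under every fair schedule, from every initialization.*

**Proof:** Inequalities and absolute values are entrywise. The proof of theorem 1 did not use the value of $g$, so replace $g$ by the all-ones vector $\mathbf 1$ and run the stable schedule from 0. The iterates are nonnegative and converge to a vector $w=\mathbf 1+Jw$. Hence $w\geq\mathbf 1$ and

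$$Jw=w-\mathbf 1\leq qw,\qquad q=1-1/\max_aw_a<1.$$

Return to the original $g$ and any fair schedule. The error $e=z-z^*$ evolves by $e\leftarrow(I-S_t)e+S_tJe$. If $|e|\leq cw$, then $|Je|\leq qcw$. So the bound $cw$ persists, and a message that receives weight 1 obeys the bound $qcw$ from then on. Once every message has received weight 1, we may replace $c$ by $qc$. By fairness this happens infinitely often. $\square$

For variables $x_i=\pm1$, take the function $x_i$ as basis. The entries of $P$ are then 0 or 1, and the nonzero entries of $Q$ have the signs of the covariances of $x_i,x_j$ under $b_\alpha$. For a pairwise factor this is the sign of $\psi_\alpha(+,+)\psi_\alpha(-,-)-\psi_\alpha(+,-)\psi_\alpha(-,+)$. Theorem 2 thus covers all attractive binary pairwise models, with arbitrary node potentials.

Without a sign condition we can damp. An *$\varepsilon$-sweep* partitions the messages into nonempty groups and updates the groups one after another, each with weight $\varepsilon$.

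**Theorem 3** *Suppose $\rho(L)<1$. For all sufficiently small $\varepsilon>0$, the super-messages converge to $z^*$ under every sequence of $\varepsilon$-sweeps, from every initialization.*

**Proof:** By (11), $J^2=\operatorname{diag}(PQ,QP)$, so $\rho(J)^2=\rho(L)<1$. Define the norm $\|v\|=\sum_{t\geq0}\|J^tv\|_2$. Since $\|Jv\|<\|v\|$ for $v\neq0$, compactness gives $q=\|J\|<1$.

Let $E_1,\dots,E_m$ be the projections onto the groups of a sweep. They sum to $I$, so the sweep multiplies the error by

$$\big(I-\varepsilon E_m(I-J)\big)\cdots\big(I-\varepsilon E_1(I-J)\big)=(1-\varepsilon)I+\varepsilon J+O(\varepsilon^2).$$

There are finitely many ordered partitions. So for one constant $\kappa$, all these products have norm at most $1-\varepsilon(1-q)+\kappa\varepsilon^2$, which is below 1 for small $\varepsilon$. The finitely many partial sweeps have bounded norm, so the error tends to 0. $\square$

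## 5 Counterexamples

Both examples have two variables $x_1,x_2=\pm1$, node potentials $\psi_i=1$, and several factors

$$\psi_\alpha=1+\tau_\alpha x_1x_2,\qquad|\tau_\alpha|<1.$$

Uniform messages, $h^*=0$, are a fixed point of BP. At this point the conditional mean of either variable under $b_\alpha$ is $\tau_\alpha$ times the other.

Take $(k,y_k)=(1,+1)$, so that the centered source term in (5) is $x_1/2$. Write $M_{\alpha2}=u_\alpha x_2/2$ and $M_{\alpha1}=v_\alpha x_1/2$. Updating $N_{1\alpha}$ and then $M_{\alpha2}$, or $N_{2\alpha}$ and then $M_{\alpha1}$, gives respectively

$$u_\alpha\leftarrow\tau_\alpha\Big(1+\sum_{\beta\neq\alpha}v_\beta\Big),\qquad v_\alpha\leftarrow\tau_\alpha\sum_{\beta\neq\alpha}u_\beta.\tag{12}$$

### 5.1 Parallel Stability Is Not Enough

**Theorem 4** *Take four factors with $\tau=(\frac12,\frac12,-\frac12,-\frac12)$. Then $\rho(L)=\sqrt3/2$, so $h^*$ is stable under parallel BP. Yet if the super-messages start at 0 and are updated cyclically in the order*

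$$u_1,\ u_2,\ v_1,\ v_2,\ u_3,\ u_4,\ v_3,\ v_4,$$

*then the covariance estimate $C_{21}(+1,+1)$ is unbounded.*

**Proof:** By (12), $L(u,v)=(Kv,Ku)$ with $K_{\alpha\beta}=\tau_\alpha(1-\delta_{\alpha\beta})$, so $\rho(L)=\rho(K)$. The vectors $(1,-1,0,0)$ and $(0,0,1,-1)$ are eigenvectors of $K$, with eigenvalues $-\frac12$ and $\frac12$. On vectors $(p,p,p',p')$, $K$ acts by $(p,p')\mapsto(\frac12p+p',\,-p-\frac12p')$, a map whose square is $-\frac34I$. Hence $\rho(L)=\sqrt3/2$.

In the sequential run, the two members of each consecutive pair receive the same value. Write $u_+,v_+$ for the values at $\alpha=1,2$ and $u_-,v_-$ for those at $\alpha=3,4$. One sweep performs, in order,

$$\begin{aligned}
u_+&\leftarrow\tfrac12+\tfrac12v_++v_-,\\
v_+&\leftarrow\tfrac12u_++u_-,\\
u_-&\leftarrow-\tfrac12-v_+-\tfrac12v_-,\\
v_-&\leftarrow-u_+-\tfrac12u_-.
\end{aligned}\tag{13}$$

The fixed point is $(u_+,v_+,u_-,v_-)=\frac17(2,-1,-2,-1)$. By (7) the covariance estimate is $\frac12(u_++u_-)$, which vanishes there.

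The old value of $u_+$ is never read. Substitution in (13) shows that a sweep multiplies the error in $(v_+,u_-,v_-)$ by

$$G=\begin{pmatrix}\frac14&1&\frac12\\[2pt]-\frac14&-1&-1\\[2pt]-\frac38&\frac12&-\frac12\end{pmatrix},\qquad\chi(\lambda)\doteq\det(\lambda I-G)=\lambda^3+\tfrac54\lambda^2+\tfrac{17}{16}\lambda-\tfrac14.$$

The derivative $\chi'$ has negative discriminant, and $\chi(0)<0<\chi(\frac14)=\frac7{64}$. So $\chi$ has one real root $r\in(0,\frac14)$ and a pair of nonreal roots $\omega,\bar\omega$. The roots multiply to $\frac14$, so $|\omega|^2=1/(4r)>1$.

The estimate $c_s$ after sweep $s\geq1$ is a linear function of the error before that sweep. It therefore has the form

$$c_s=\gamma r^s+\operatorname{Re}(\eta\omega^s),\qquad\gamma\in\mathbb R,\ \eta\in\mathbb C.$$

The first two sweeps from 0 give $(\frac12,\frac14,-\frac34,-\frac18)$ and $(\frac12,-\frac12,\frac1{16},-\frac{17}{32})$. Thus $c_1=-\frac18$ and $c_2=\frac9{32}$ have opposite signs, which forces $\eta\neq0$. Since $\omega$ is not real, the real-linear map $\zeta\mapsto(\operatorname{Re}\zeta,\operatorname{Re}\omega\zeta)$ is invertible. Applying it to $\zeta=\eta\omega^s$, whose modulus tends to infinity, shows that $c_s$ is unbounded. $\square$

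This schedule updates every message exactly once per sweep, and the initialization is the one prescribed in [10]. The product of the four factors is constant, so the true covariance is 0. Parallel updates converge to that exact value.

Repeated factors on one pair of variables are not essential. Replace factor $\alpha$ by a new variable $\sigma_\alpha=\pm1$ and two factors $1+\frac23x_1\sigma_\alpha$ and $1+\frac32\tau_\alpha\sigma_\alpha x_2$. This gives a positive pairwise model on the simple graph $K_{2,4}$, again with a uniform fixed point. A super-message crossing both factors is multiplied by $\tau_\alpha$. Carrying out each update along its path therefore reproduces (13), and the divergence. The new parallel matrix is block off-diagonal with respect to the messages entering $x_1,x_2$ and those entering the $\sigma_\alpha$. Its square acts as $L$ on the former, so its spectral radius is $\sqrt{\rho(L)}<1$.

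### 5.2 Attraction Is Not Enough

Take three factors with $\tau_\alpha=\frac12$. Identify each centered log-message with its coefficient of $x_i$. Then (1) adds two $\mu$'s, and (2) reads $\mu\leftarrow\operatorname{artanh}(\frac12\tanh\nu)$. For $H>0$,

$$\phi(H)\doteq\operatorname{artanh}\big(\tfrac12\tanh2H\big)=\operatorname{artanh}\frac{\tanh H}{1+\tanh^2H}<H.$$

The bounds $|\mu|\leq H$ and $|\nu|\leq2H$ are therefore preserved by every update. Under a fair schedule they eventually hold with $\phi(H)$ in place of $H$. The iterates of the continuous map $\phi$ decrease to 0, so BP converges to $h^*$ from every initialization, under every fair schedule.

Nevertheless the super-messages have no fixed point. Summing (12) over $\alpha$ would give both $\sum u_\alpha=\frac32+\sum v_\alpha$ and $\sum v_\alpha=\sum u_\alpha$. Stability must therefore be understood to first order, as in (4). A related failure, with hard constraints and a continuum of BP fixed points, appears in [3].

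## 6 Discussion

The fact that BP perturbations and super-messages share their linear part is due to Welling and Teh [10]. Higuchi and Mézard [3] write the binary updates in the block form (11) and state the eigenvalue criterion for convergence. Saade, Krzakala and Zdeborová [7, corollary 2.5] prove parallel convergence for zero-field ferromagnets by subtracting the fixed point, the standard device for linear iterations [9]. We use all of these ideas.

Those arguments go through the spectrum of a single iteration matrix, which ties them to one schedule. Theorem 1 replaces that step with the observation that a solution of $Jv=v$ is left unchanged by every update, so it cannot die out unless it is zero. There is then no need to collapse the two kinds of message, locate eigenvalues, or compare one schedule with another. For parallel updates alone the saving is modest, since that case was already short. The main gain is that the same few lines, using only the chain rule and the invertibility of an injective square matrix, cover sequential, damped and aperiodic schedules and give the converse.

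The techniques of section 4.2 are classical. The weighted maximum norm argument goes back to Chazan and Miranker [2], and small steps are a standard way of tolerating asynchronous updates [1]. Dependence on the schedule is well known for general linear iterations and has been studied for Gaussian BP [4]. Theorem 4 shows that it occurs among the special matrices produced by discrete BP. We know of no earlier counterexample to the statement in [10].

In practice, the super-messages should be run with the schedule and damping under which BP was stable. Theorem 1 then guarantees convergence to the linear response estimate.
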